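\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Share}{\textsf{Share}}
\newcommand{\Levels}{\textsf{Estimate-Levels}}

\title{Sample-and-Share: Near-Linear Sparsifiers for All Seed Sets\\ in Linear Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling algorithms for \emph{Influence Maximization} (IM) replace a network by a collection of reverse reachable (RR) sets. The size of the collection grows with the number of seed sets on which it must be accurate. To be accurate on all seed sets of an $n$-node network, it can need total size $\Omega(n^2)$.

We show that under the Linear Threshold (LT) model this cost disappears when the RR sets share their samples. Every LT network with $n$ nodes and $m$ edges has a reweighted subnetwork with $O(n\log^{10}n/\epsilon^4)$ edges in which \emph{all} $2^n$ seed sets keep their influence within a factor $1\pm\epsilon$. Our algorithm, \Share{}, finds one with high probability in $\tilde O(m+n/\epsilon^4)$ expected time. The network may have cycles, and cascades may run for any number of rounds. The proof rests on a structural fact: every LT seed set can be thinned, with little loss, to a subset whose members overlap little. For fixed $\epsilon$ the size is optimal up to logarithmic factors. Under the Independent Cascade model, a small constant error already rules out every representation of size $n\,\mathrm{polylog}\,n$.
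\end{abstract}

\section{Introduction}

Viral marketing seeds a few users of a social network and relies on word of mouth to reach the others. Kempe et al.~\cite{KKT} cast the choice of seeds as the \emph{Influence Maximization} problem under the \emph{Linear Threshold} (LT) and \emph{Independent Cascade} (IC) models. The scalable methods with guarantees follow Borgs et al.~\cite{Borgs}. They sample RR sets and optimize over the sample in place of the network.

How small can the sample be? The Stop-and-Stare algorithms of Nguyen, Thai and Dinh~\cite{SSA} were designed around this question. Earlier methods paid for a union bound over all $\binom nk$ seed sets. Stop-and-Stare avoids that bound by checking one candidate at a time on further samples. Two limitations remain: 1) the guarantee concerns only the returned set, so a new budget or constraint needs a new check; and 2) no collection of RR sets, however chosen and weighted, can be both small and accurate on all seed sets (Theorem~\ref{thm:lower}(a)).

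In this paper we remove both limitations for the LT model. We let each node draw a short list of in-neighbors, and we let all RR sets choose from these lists. The lists define a sparse LT network. They hold only polylogarithmically many entries per node on average, far too few for a direct union bound over $2^n$ sets. We prove that every seed set is nevertheless preserved. This is an analogue for influence of the cut sparsifiers of Bencz\'ur and Karger~\cite{BK}. Our contributions are as follows.

\begin{itemize}
\item We prove that every LT network has a sparsifier with $\tilde O(n/\epsilon^4)$ edges that preserves all seed sets, and we compute it in $\tilde O(m+n/\epsilon^4)$ expected time (Theorem~\ref{thm:main}). The result extends to targeted marketing with positive node weights of polynomially bounded ratio. To our knowledge, no $o(n^2)$ bound was known for general LT networks.
\item We show that every LT seed set has a \emph{core}: a random subset that has almost the same influence, and whose single-node influences add up to little more than a logarithmic multiple of it for fixed accuracy (Lemma~\ref{lem:core}). Cores replace the union bound over all seed sets.
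\item We give three limits (Theorem~\ref{thm:lower}). Weighted RR collections need size $\Omega(n^2)$. Any representation of LT influence needs $\Omega(n/\epsilon^2)$ bits for $n^{-1/2}\le\epsilon\le1/200$. Under IC, a small constant error needs $n^{1+\Omega(1/\log\log n)}$ bits.
\end{itemize}

The results are theoretical. We have not optimized the logarithmic factors, and we do not close the gap between $\epsilon^{-2}$ and $\epsilon^{-4}$.

\textbf{Related works.} RR sampling was refined in \cite{IMM,SSA}, and Huang et al.~\cite{Huang} revisited the analysis of Stop-and-Stare. Recently, Seddighin~\cite{Sed} and Zhang~\cite{Zhang} obtained a $(1-1/e-\epsilon)$-approximation in nearly linear time for every budget. These algorithms solve one optimization problem. The oracles of Cohen et al.~\cite{Cohen} answer arbitrary influence queries, with a probabilistic guarantee for each fixed query.

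Influence networks have been sparsified by likelihood~\cite{Math} and coarsened by contraction~\cite{Ohsaka}, without a $1\pm\epsilon$ guarantee for all seed sets at near-linear size. Reliable backbones~\cite{Chechik} concern undirected percolation. Hypergraph sparsifiers~\cite{CKN} reduce a coverage function to $\tilde O(n/\epsilon^2)$ sets, but each set may have size $\Omega(n)$. The closest positive result is the spectral sparsification of Markov chains~\cite{Directed}. It does not apply directly, because an LT RR set is a walk that stops at its first repeated node, so its future depends on its entire past.

Our proofs borrow several ideas. Lemma~\ref{lem:share} uses the revealment argument of Schramm and Steif~\cite{SS}. Lemma~\ref{lem:splice} uses loop erasure~\cite{LL}. One step of Lemma~\ref{lem:core} is an LT relative of the gluing inequalities that Kozma and Nitzan~\cite{KN} proposed for percolation. Our subroutine for single-node influences adapts RESTART splitting~\cite{VA} and the last-exit restarts that Feng, Fu and Guo~\cite{FFG} use for two-terminal reliability. Parts (b) and (c) of Theorem~\ref{thm:lower} adapt the encoding arguments of \cite{Andoni} and \cite{GKK}.

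\textbf{Organization.} Section~\ref{sec:model} defines the models and the problem. Section~\ref{sec:walks} develops RR walks and cores. Section~\ref{sec:alg} presents \Share{}, and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:con} concludes. The longer proofs are in the appendix.

\section{Models and Problem Definition}\label{sec:model}

A network is a directed graph $G=(V,E,w)$ with $n\ge2$ nodes, $m$ edges and weights $w(u,v)\in[0,1]$. Missing edges have weight zero.

\subsection{Propagation Models}

We use the live-edge form of both models~\cite{KKT}. A node ends up active when it can be reached from a seed along live edges.

\emph{Linear Threshold (LT) model.} The weights satisfy $\sum_u w(u,v)\le1$. Independently, each node $v$ makes at most one incoming edge live, choosing $(u,v)$ with probability $w(u,v)$.

\emph{Independent Cascade (IC) model.} Each edge is live independently with probability equal to its weight. This model appears only in Section~\ref{sec:lower}.

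To cover targeted marketing, we give each node a weight $c(v)>0$. We write $c(V)$ for the total weight and fix $N$ such that $c(v)\ge c(V)/N$ for all $v$. The influence $\I(S)$ is the expected weight of the nodes activated by $S$. Ordinary influence has $c\equiv1$ and $N=n$. Table~\ref{tab} lists the main notation.

\begin{table}[ht]\centering\small
\caption{Table of notations}\label{tab}
\begin{tabular}{ll}\toprule
Notation & Description\\\midrule
$P(v,u)$ & Probability that the RR walk moves from $v$ to $u$.\\
$p(S)$ & Probability that the RR walk visits $S$; $p(v)=p(\{v\})$.\\
$\Gamma(u,t)$ & Probability that a fresh walk from $u$ visits $t$.\\
$\pi(v)$ & A power of two approximating $p(v)$.\\
$\ell,\ L,\ \Lambda$ & $\ln(N/\delta)$,\quad $2+\ln(2N)$,\quad $\lceil\log_2N\rceil$.\\\bottomrule
\end{tabular}
\end{table}

\subsection{Problem Definition}

\begin{definition}[Influence sparsifier]
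An $\epsilon$-sparsifier of an LT network $G$ is an LT network $G'=(V,E',w')$, with $E'\subseteq E$ and the same node weights, such that
\[
(1-\epsilon)\,\I_G(S)\le \I_{G'}(S)\le(1+\epsilon)\,\I_G(S)\qquad\text{for every }S\subseteq V.
\]
\end{definition}

We seek a sparsifier with few edges. Running times count real arithmetic operations and uniform random draws at unit cost.

\section{RR Walks and Cores}\label{sec:walks}

This section provides the three tools of the analysis: a concentration bound for shared samples, a bound for spliced paths, and the existence of cores.

\subsection{Preliminaries}

\subsubsection{RR sampling}

Put $P(v,u)=w(u,v)$. Add a root $r$ with $P(r,v)=c(v)/c(V)$ and no moves into $r$. A \emph{fresh walk} from $u$ moves according to $P$. At $v$ it halts with the remaining probability $1-\sum_xP(v,x)$. It also ends as soon as it moves to a node that it has already visited. The \emph{RR walk} is the fresh walk from $r$. The nodes of $V$ that it visits form an RR set, so $\I(S)=c(V)\,p(S)$ \cite{KKT,Borgs}.

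The weight $P(\gamma)$ of a node sequence $\gamma$ is the product of its transition probabilities. Thus $\Gamma(u,t)$ is the total weight of the simple paths from $u$ to $t$, and $p(t)=\Gamma(r,t)$. Paths may have length zero.

We use three elementary facts. First, given its past, a walk continues as a fresh walk that is cut off when it first enters that past. Second, $p(v)\ge1/N$ for every $v\in V$. Third, the RR walk moves into a node at most twice, so
\begin{equation}\label{eq:flow}
\sum_{v\in V\cup\{r\}}p(v)P(v,u)\le2p(u).
\end{equation}

\subsubsection{Concentration for shared samples}

Let $\xi_1,\dots,\xi_M$ be independent random variables with finite ranges. A randomized procedure reads some of them adaptively, and then accepts or rejects. Reveal the variables in uniformly random order, and let $F_t$ be the acceptance probability given the first $t$ of them. Let $\sigma$ be the first time at which some unrevealed variable has conditional probability greater than $\rho$ of being read. If there is no such time, put $\sigma=M$.

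\begin{lemma}\label{lem:share}
For $0<\eta\le1$, $y>0$ and $H\ge1+\ln M$,
\[
\Pr\big[\,|F_t-F_0|>\eta F_0+y\ \text{ for some }t\le\sigma\,\big]\le2\exp\Big(-\frac{\eta y}{6\rho H}\Big).
\]
\end{lemma}

The bound does not depend on how many variables one run reads. This is why long cascades cause no loss.

\subsection{Splicing and Cores}

A fresh walk from $u$ may use nodes that the RR walk has already used on its way to $u$. The next lemma bounds the cost of ignoring this conflict. It holds for any substochastic $P$ on a finite set with a root $r$.

\begin{lemma}[Splicing]\label{lem:splice}
Let $t\ne r$ and $p(t)>0$. Let $\mathcal W$ be a family of pairs $(\alpha,\beta)$ of simple paths, where $\alpha$ starts at $r$ and $\beta$ leads from the last node of $\alpha$ to $t$. If distinct pairs have distinct concatenations, then
\[
\sum_{(\alpha,\beta)\in\mathcal W}P(\alpha)P(\beta)\le p(t)\Big(2+\ln\frac1{p(t)}\Big).
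\]
\end{lemma}

The right side is at most $L\,p(t)$ whenever $p(t)\ge1/(2N)$. Taking all pairs in which $\alpha$ ends at a fixed node $u$ gives
\begin{equation}\label{eq:pair}
p(u)\,\Gamma(u,t)\le L\,p(t)\qquad(t\in V).
\end{equation}

The sum $\sum_{x\in S}p(x)$ can exceed $p(S)$ by a factor of order $n$. Under LT, almost all of this overlap can be removed.

\begin{lemma}[Cores]\label{lem:core}
For every LT network, every $S\subseteq V$ and every $0<\eta<1$, there is a random subset $T\subseteq S$ such that
\[
\E\,p(T)\ge(1-\eta)\,p(S)\qquad\text{and}\qquad\E\sum_{x\in T}p(x)\le\frac{16L}{\eta^2}\,p(S).
\]
\end{lemma}

We call $T$ a \emph{core} of $S$. Cores are used only in the analysis.

\section{Sample-and-Share Algorithm (\Share)}\label{sec:alg}

\subsection{\Share{} Algorithm}

The algorithm first computes rough single-node influences. It then groups the moves of each node by the smaller influence of their two ends, and it samples each group separately.

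\begin{center}\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: \Share}$(G,\epsilon,\delta)$
\begin{enumerate}
\item Set $b$ as in \eqref{eq:param}. If $b>n$, return $G$.
\item Compute $\pi$ with \Levels. The \emph{class} of a move $v\to u$, for $v,u\in V$, is $\min\{\pi(v),\pi(u)\}$.
\item For each $v\in V$ and each class $\lambda$, let $W$ be the total probability of the class-$\lambda$ moves from $v$. If $W>0$:
\begin{enumerate}
\item create $s=\lceil b\,\pi(v)W/\lambda\rceil$ \emph{slots};
\item fill each slot independently with one of these moves, choosing $v\to u$ with probability $P(v,u)/W$;
\item for each such move, set $w'(u,v)=\frac Ws\cdot(\text{number of slots holding }v\to u)$.
\end{enumerate}
\item Return the edges with $w'>0$.
\end{enumerate}
\end{minipage}}\end{center}

Each group keeps its total weight, so the output is an LT network. Its RR walks choose a group and then a uniformly random slot of that group. In this sense they all share the same samples.

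\textbf{Estimating levels.} Plain RR sampling would supply $\pi$, but it can take quadratic time. The procedure below saves work by restarting walks from their prefixes.

\begin{center}\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 2: \Levels}$(G,\delta)$

The root has level $0$, and all other nodes start unresolved. For $J=1,\dots,\Lambda$:
\begin{enumerate}
\item Give every unresolved node level $J$. Let $U_j$ be the set of nodes of level at least $j$.
\item One \emph{run} produces \emph{records}, which are simple paths from $r$. It starts with the record $(r)$.
\begin{enumerate}
\item A record ending at a node $v$ of level $i$ launches, for each $i<j\le J$, a Poisson number of \emph{$j$-excursions}, with mean $2^{j-i}P(v,U_j)$.
\item A $j$-excursion extends the record by one move conditioned to enter $U_j$, and then by ordinary moves. It ends when it halts, repeats a node of the whole path, or leaves $U_j$. At each new node of level exactly $j$, it records its current path.
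\end{enumerate}
For unresolved $x$, let $Z_x$ be $2^{-J}$ times the number of records ending at $x$.
\item From independent runs, take the median of $O(\ell)$ averages of $O(LJ)$ values of $Z_x$. If it is at least $\frac34 2^{-J}$, or if $J=\Lambda$, resolve $x$ at level $J$ and set $\pi(x)=2^{1-J}$.
\end{enumerate}
\end{minipage}}\end{center}

\begin{lemma}\label{lem:levels}
With probability at least $1-\delta/(2N)$, \Levels{} returns $\pi$ with $p(v)\le\pi(v)\le4p(v)$ for all $v\in V$. Its expected time is $O(m\ell+n\ell^6)$.
\end{lemma}

\subsection{Parameter Settings for \Share}

Let $\epsilon,\delta\in(0,1/2]$. For a sufficiently large absolute constant $C$, set
\begin{equation}\label{eq:param}
b=\lceil C\ell^{10}/\epsilon^4\rceil,\qquad\eta=\frac{\epsilon}{18\Lambda}.
\end{equation}
If $b>n$, then $G$ itself has at most $bn$ edges. We therefore assume $b\le n$. Since $L,\Lambda=O(\ell)$, we have $b\ge C'\ell^6/\eta^4$, where $C'$ can be made as large as needed by increasing $C$. In particular, $\eta\ge1/N$.

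\section{\Share{} Theoretical Analysis}\label{sec:analysis}

We prove the accuracy in Section~\ref{sec:acc}, and the size and time bounds in Section~\ref{sec:size}.

\subsection{Approximation Guarantee}\label{sec:acc}

There are at most $\Lambda$ classes, and we analyze them one at a time. Fix a class $\lambda$. Let $P$ be the network just before this class is sampled, and let $P'$ be the network just after. Write $p$ and $p'$ for their visiting probabilities. We maintain the invariant
\begin{equation}\label{eq:inv}
\pi(v)/8\le p(v)\le2\pi(v)\qquad(v\in V).
\end{equation}

Each slot of class $\lambda$ is read with probability $O(\lambda/b)$. By Lemma~\ref{lem:share}, the slots can therefore afford a union bound over sets $T$ with roughly $p(T)/\lambda$ elements. A seed set can be much larger for two reasons.
\begin{enumerate}
\item It may contain many nodes with $p(x)$ far below $\lambda$. We handle this, in the analysis only, by drawing in advance a limited number of paths through such nodes. A seed set is then described by the few paths that it meets.
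\item Its members may overlap. We handle this by passing to a core.
\end{enumerate}
The first step gives an error bound that depends on the overlap.

\begin{lemma}\label{lem:overlap}
Assume \eqref{eq:inv}. With probability at least $1-\delta/(2\Lambda)$, every $T\subseteq V$ satisfies
\begin{equation}\label{eq:overlap}
|p'(T)-p(T)|\le2\eta\,p(T)+\frac{\eta^3}{16L}\sum_{x\in T}p(x).
\end{equation}
\end{lemma}

Since \eqref{eq:overlap} holds for all $T$, we may apply it to cores that depend on the sample.

\begin{lemma}\label{lem:stage}
If \eqref{eq:overlap} holds for all $T$, then $(1-4\eta)p(S)\le p'(S)\le(1+6\eta)p(S)$ for every $S\subseteq V$.
\end{lemma}

\begin{proof}
Let $T$ be a core of $S$ for $P$. By monotonicity, \eqref{eq:overlap} and Lemma~\ref{lem:core},
\[
p'(S)\ge\E\,p'(T)\ge(1-2\eta)(1-\eta)p(S)-\eta\,p(S)\ge(1-4\eta)p(S).
\]
For the other direction, \eqref{eq:overlap} applied to singletons gives $p(x)\le2p'(x)$. Let $T$ now be a core of $S$ for $P'$. Then
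\[
(1-\eta)p'(S)\le\E\,p'(T)\le(1+2\eta)p(S)+2\eta\,p'(S).
\]
Finally, $(1+2\eta)/(1-3\eta)\le1+6\eta$ because $\eta\le1/18$.
\end{proof}

\subsection{Achieving Near-Linear Size and Time}\label{sec:size}

\begin{lemma}\label{lem:size}
If $p\le\pi\le4p$ in the input network, then \Share{} creates at most $n\Lambda+9bn$ slots.
\end{lemma}

\begin{proof}
Rounding adds at most $n\Lambda$ slots. By \eqref{eq:flow}, the remaining number is
\[
b\sum_{v,u\in V}\frac{\pi(v)P(v,u)}{\min\{\pi(v),\pi(u)\}}
\le bn+b\sum_{u\in V}\frac{4\sum_vp(v)P(v,u)}{p(u)}\le9bn.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be an LT network with $n$ nodes and $m$ edges, in which every node has at least a $1/N$ fraction of the total node weight. Let $\epsilon,\delta\in(0,1/2]$ and $\ell=\ln(N/\delta)$. With probability at least $1-\delta$, \Share{} returns an $\epsilon$-sparsifier of $G$ with $O(n\ell^{10}/\epsilon^4)$ edges. Its expected time is $O(m\ell+n\ell^{11}/\epsilon^4)$.
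\end{theorem}

\begin{proof}
Condition on the success of Lemma~\ref{lem:levels}, and sample the classes in any fixed order. As long as Lemma~\ref{lem:overlap} has succeeded, Lemma~\ref{lem:stage} shows that every influence has changed by a factor between
\[
(1-4\eta)^\Lambda\ge1-2\epsilon/9\qquad\text{and}\qquad(1+6\eta)^\Lambda\le e^{\epsilon/3}\le1+\epsilon.
\]
This preserves \eqref{eq:inv} for the next class and gives the claimed accuracy at the end. The total failure probability is at most $\delta/(2N)+\delta/2\le\delta$.

Lemma~\ref{lem:size} bounds the size. After $O(m+n\Lambda)$ preparation, each slot is filled by a binary search. If \Levels{} fails, there are still only $O(bnN)$ slots, and this happens with probability at most $1/N$. The time bound follows.
\end{proof}

The sparsifier depends on no budget, cost or constraint. Its guarantee also covers questions that are chosen after it has been inspected.

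\begin{corollary}
Let $G'$ be an $\epsilon$-sparsifier of $G$. For every family $\mathcal F$ of feasible seed sets, an $\alpha$-approximate maximizer of influence over $\mathcal F$ in $G'$ is a $(1-2\epsilon)\alpha$-approximate maximizer in $G$.
\end{corollary}

\begin{proof}
Passing to $G'$ and back loses a factor $(1-\epsilon)/(1+\epsilon)\ge1-2\epsilon$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section $c\equiv1$. An \emph{$\epsilon$-representation} of a network is a bit string from which a fixed decoder obtains a $1\pm\epsilon$ estimate of $\I(S)$ for every $S$. The decoder may use unlimited time.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every even $n$ there is an LT network with the following property. If a family of sets $R_j$ with weights $a_j\ge0$ satisfies $\sum_{j:R_j\cap S\ne\emptyset}a_j\in(1\pm0.1)\,\I(S)$ for all $S$, then $\sum_j|R_j|\ge n^2/9$.
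\item[(b)] For $n^{-1/2}\le\epsilon\le1/200$, $\epsilon$-representations of $n$-node LT networks need $\Omega(n/\epsilon^2)$ bits in the worst case.
\item[(c)] There is a constant $\epsilon_0>0$ such that, for infinitely many $n$, $\epsilon_0$-representations of $n$-node IC networks need $n^{1+\Omega(1/\log\log n)}$ bits in the worst case.
\end{enumerate}
\end{theorem}

Part (a) shows that some form of sharing is necessary. Part (c) shows that Theorem~\ref{thm:main} has no analogue for general IC networks.

\section{Conclusion}\label{sec:con}

Under the LT model, one sample of nearly linear size is accurate for all seed sets at once, and it can be drawn in nearly linear time. The union bound over seed sets costs only polylogarithmic factors for fixed $\epsilon$, because every seed set has a core of low overlap. Two questions remain open. One is whether $\epsilon^{-4}$ can be lowered to $\epsilon^{-2}$. The other is which special IC networks, such as weighted cascade networks, have sparsifiers of nearly linear size.

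\appendix
\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:share}}

We use Freedman's inequality~\cite{Freedman} in the following form. Suppose a martingale has increments at most $\rho$ in absolute value, and its conditional variances sum to at most $v$. Then it ever deviates from its starting value by $x$ or more with probability at most $2\exp(-x^2/(2v+2\rho x/3))$.

Fix $t<\sigma$ and condition on the revealed variables. For an unrevealed index $i$, let $g_i(z)$ be the change in the acceptance probability when we learn that $\xi_i=z$. Let $D_i$ indicate that the procedure reads $\xi_i$, and let $h_i$ be its history just before the first such read. Both are independent of $\xi_i$. Put
\[
Y_i(h,z)=\Pr[\text{accept}\mid h,\ \xi_i=z]-\Pr[\text{accept}\mid h].
\]
Runs that do not read $\xi_i$ are unaffected by it, so $g_i(z)=\E[D_iY_i(h_i,z)]$. Hence $|g_i|\le\E D_i\le\rho$. By Cauchy--Schwarz,
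\[
\E\,g_i(\xi_i)^2\le\rho\,\E[D_iY_i(h_i,\xi_i)^2].
\]
The terms $D_iY_i(h_i,\xi_i)$ are distinct increments of the Doob martingale of the acceptance indicator along one run. Their expected squares therefore sum to at most the variance of that indicator, which is at most $F_t$. The next revealed index is uniform, so the conditional variance of $F_{t+1}$ is at most $\rho F_t/(M-t)$.

Let $x=\eta F_0+y$. Stop at $\sigma$ or when $|F_t-F_0|$ first exceeds $x$. The conditional variances then sum to at most $\rho H(F_0+x)$. Since $F_0+x\le2x/\eta$, the exponent in Freedman's inequality is at least
\[
\frac{x^2}{3\rho H(F_0+x)}\ge\frac{\eta x}{6\rho H}\ge\frac{\eta y}{6\rho H}.\tag*{\qed}
\]

\subsection*{Proof of Lemma~\ref{lem:splice}}

Call a closed walk of positive length a \emph{loop at $x$} if it meets $x$ exactly at its two ends. The loops at a given node have total weight at most $1$.

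Suppose first that $t$ occurs on $\alpha$ before its last node. The concatenation is then a simple path from $r$ to $t$ followed by one loop at $t$. Such pairs contribute at most $p(t)$.

For any other pair, let $u$ be the last node of $\alpha$, and let $x$ be the first node of $\alpha$ that lies on $\beta$. Then $\gamma=\alpha[r,x]\,\beta[x,t]$ is a simple path. If $x=u$, the concatenation is $\gamma$. Otherwise it is $\gamma$ with the loop $\alpha[x,u]\,\beta[u,x]$ inserted at $x$. This loop avoids $t$ and all nodes of $\gamma$ before $x$.

For $x\ne t$ on $\gamma$, let $q_x(\gamma)$ be the total weight of the loops at $x$ with these two avoidance properties. Put $q(\gamma)=\sum_xq_x(\gamma)$. Since concatenations are distinct, the remaining pairs contribute at most $\sum_\gamma P(\gamma)(1+q(\gamma))$, where $\gamma$ ranges over the simple paths from $r$ to $t$.

Now consider all node sequences from $r$ that meet $t$ only at their end. Their total weight is at most $1$. Chronological loop erasure puts them in bijection with the simple paths $\gamma$ equipped with a finite sequence of such loops at each $x\ne t$. Therefore
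\[
\sum_\gamma P(\gamma)e^{q(\gamma)}\le\sum_\gamma P(\gamma)\prod_x\sum_{i\ge0}q_x(\gamma)^i\le1.
\]
As $\sum_\gamma P(\gamma)=p(t)$, Jensen's inequality gives $\sum_\gamma P(\gamma)q(\gamma)\le p(t)\ln(1/p(t))$. Adding the contributions proves the lemma.\qed

\subsection*{Proof of Lemma~\ref{lem:core}}

Assume $S\ne\emptyset$. Put $\theta=\eta/(4L)$ and $\omega=\eta\theta/4=\eta^2/(16L)$.

\emph{Choice of $T$.} For $z\in[0,1]^S$, let $T$ contain each $x\in S$ independently with probability $z_x$. Let $e_x(z)$ be the probability that an independent fresh walk from $x$ visits no node of $T\setminus\{x\}$. This is a continuous function of $z$. By Brouwer's theorem, the map
\[
z_x\mapsto\min\{1,\max\{0,\ z_x+e_x(z)-\omega\}\}
\]
has a fixed point. We use that $z$. It satisfies
\begin{equation}\label{eq:fix}
z_x>0\ \Rightarrow\ e_x\ge\omega,\qquad\qquad z_x<1\ \Rightarrow\ e_x\le\omega.
\end{equation}

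\emph{Overlap.} Condition on the RR walk up to a visit of $x$. Its continuation is a truncated fresh walk, and membership of unvisited nodes in $T$ is independent of the past. So $x$ is the last node of $T$ on the walk with probability at least $p(x)z_xe_x$. These events are disjoint, and each implies a visit to $S$. By \eqref{eq:fix}, $\omega\sum_xz_xp(x)\le p(S)$. This is the second claim.

\emph{Influence.} Add a node $t$ at which walks halt. From $x\in S$, move to $t$ with probability $z_x$, and otherwise act as before. Denote the visiting probabilities of this network by $\bar p$. Then $\bar p(S)=p(S)$ and $\bar p(t)=\E\,p(T)\le p(S)$.

Let $f(v)$ be the probability that a fresh walk from $v$ misses $t$. By \eqref{eq:fix}, $f(x)=(1-z_x)e_x\le\omega$ for all $x\in S$. The root moves to $S$ with probability at least $1/N$, so $\bar p(t)\ge1/(2N)$.

Let $A=\{v:f(v)\le\theta\}$, which contains $S$ and $t$. Apply Lemma~\ref{lem:splice} to all pairs in which $\alpha$ ends at its first node in $A$. This gives $(1-\theta)\bar p(A)\le L\bar p(t)$, and hence
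\begin{equation}\label{eq:A}
\bar p(A)\le2L\,p(S).
\end{equation}

Suppose that the RR walk first meets $S$ at $x$ and then misses $t$. Couple its continuation with a fresh walk from $x$. The two agree until the fresh walk enters the earlier part of the RR walk. So at least one of the following events occurs.
\begin{enumerate}
\item \emph{The fresh walk misses $t$.} This has conditional probability at most $\omega$.
\item \emph{The fresh walk visits a node outside $A$.} From the first such node it misses $t$ with probability at least $\theta$, because its own past can only cut it short. Since $f(x)\le\omega$, this event has conditional probability at most $\omega/\theta$.
\item \emph{The RR walk misses $t$ and ends by returning to a node of $A$.} Let $u$ be its first node in $A$. The repeated node is $u$ or comes after $u$. The part of the walk from $u$ is thus a complete fresh walk that misses $t$. Conditioning on the walk up to $u$ shows that this event has total probability at most $\theta\,\bar p(A)$.
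\end{enumerate}
Together with \eqref{eq:A}, these bounds give
\[
p(S)-\bar p(t)\le(\omega+\omega/\theta+2\theta L)\,p(S)\le\eta\,p(S).\tag*{\qed}
\]

\subsection*{Proof of Lemma~\ref{lem:levels}}

We maintain two invariants before round $J$. Each node resolved at level $j$ has $2^{-j-1}\le p(v)\le2^{1-j}$. Each unresolved node has $p(v)\le2^{1-J}$.

If all estimates of round $J$ have error below $2^{-J}/4$, both invariants carry over. In round $\Lambda$, a node with estimate below $\frac34 2^{-\Lambda}$ would have $p(x)<2^{-\Lambda}\le1/N$, which is impossible. So it suffices to bound the estimation error and the work in one round.

\emph{Mean.} Let $\gamma$ be a simple path from $r$ that ends in $U_j$. A $j$-excursion can build $\gamma$ only from the record that ends at the last node of $\gamma$ of level below $j$. By induction on $j$, the expected number of $j$-excursions that build $\gamma$ is $2^jP(\gamma)$. In particular, $\E Z_x=p(x)$.

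\emph{Variance.} Fix an unresolved $x$, and put $\mu=2L\,p(x)$. Consider a record ending at a node $v$ of level $i<J$. By the same induction, the expected contribution of its descendants to $Z_x$ is $2^{-i}$ times the weight of its simple extensions to $x$ through $U_{i+1}$. By the invariant and \eqref{eq:pair}, this is at most
\[
2^{-i}\Gamma(v,x)\le2p(v)\Gamma(v,x)\le\mu.
\]
The same bound holds for the expected total contribution of all later records of the excursion that made this record. Indeed, that total counts each simple extension to $x$ at most once, with factor $2^{-i}$, at its last node of level $i$.

We claim that the contribution $Y$ of any $j$-excursion, including its descendants, satisfies $\E Y^2\le B_j\,\E Y$, where $B_j=2^{-J}+3\mu(J-j)$. For $j=J$ this holds because $Y\in\{0,2^{-J}\}$. For $j<J$, the contribution $D$ of one level-$j$ record is a compound Poisson sum. By downward induction,
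\[
\mathrm{Var}\,D\le B_{j+1}\E D,\qquad\E D^2\le(B_{j+1}+\mu)\,\E D.
\]
Given the record, $D$ is independent of the rest of the excursion. The cross terms between records therefore add at most $2\mu\,\E Y$, which proves the claim.

At the root record we obtain $\mathrm{Var}\,Z_x\le B_1p(x)=O(LJ\,4^{-J})$. Chebyshev's inequality and the median now give error below $2^{-J}/4$ for all nodes and rounds, except with probability $\delta/(2N)$.

\emph{Time.} The expected number of nodes visited in a run is $\sum_j2^j\sum_{u\in U_j}p(u)\le2nJ$. By \eqref{eq:flow}, the expected number of excursions is at most $4nJ$. The expected number of records is $O(n)$, and each needs at most $J$ Poisson draws.

Process launches depth first, marking the nodes of the current path and unmarking them on return. In each round, sort the moves of each node by the level of their head and form prefix sums, in $O(m+n\ell)$ total time. A move then costs $O(\log n)$. A run takes $O(n\ell^2)$ expected time, and there are $O(\ell^4)$ runs in all. If the invariants fail, the expected cost grows by a factor $O(N)$, because $2^j\le2N$. This happens with probability at most $1/N$.\qed

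\subsection*{Proof of Lemma~\ref{lem:overlap}}

Put $\pi(r)=1$. Call a node \emph{heavy} if $\pi(v)\ge\lambda$, and \emph{light} otherwise. Both ends of a class-$\lambda$ move are heavy. For heavy $v$, let $W_v$ be the total probability of its class-$\lambda$ moves, with $W_r=0$, and let $s_v$ be its number of slots. If there are no slots, there is nothing to prove. Put
\[
\beta=(\delta/N)^6,\qquad H=1+\ln(3N^3),\qquad a=\lceil144H\ln(4N/\beta)\rceil=O(\ell^2).
\]
By the choice of $C$, we have $4a\le b\le N$.

\emph{Step 1: tapes.} Give each heavy node $v$ exactly $a\pi(v)/\lambda$ \emph{tapes}, independent of each other and of the slots. Let $d_v=\min\{W_v,1/2\}$.

A tape of $v$ says ``use a slot'' with probability $(W_v-d_v)/(1-d_v)$. Every other action at $v$, namely halting or a move outside class $\lambda$, is written on the tape with its original probability divided by $1-d_v$. If the move enters a light node, the tape continues with independent moves of $P$. It ends when it reaches a heavy node, halts, or repeats a node.

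Simulate the RR walk as follows. At a newly visited heavy node $v$, read a uniformly random slot with probability $d_v$. Otherwise read a uniformly random tape of $v$ and follow it. If the tape says ``use a slot'', read a uniformly random slot. As usual, the walk ends when it halts or repeats any of its nodes.

The walk leaves each node at most once. Hence the simulation has the law of the RR walk of $P$ when we average over both tapes and slots. It has the law of the RR walk of $P'$ when we fix the slots and average over the tapes.

Since $\lambda\ge1/N$, there are at most $2N^3$ tapes and at most $2N^3$ slots. For any fixed tapes, a visit to $v$ reads a slot with probability at most $2W_v$. This is because the probability is exactly $W_v$ when $W_v\le1/2$.

\emph{Step 2: fixing the tapes.} Reveal the tapes in random order, treating the slots as internal randomness of the simulation. While every heavy $v$ has conditional visiting probability at most $3\pi(v)$, each tape is read with probability at most $\rho_1=3\lambda/a$.

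Apply Lemma~\ref{lem:share} to the event of visiting each heavy node, with relative error $1/4$, $y=\lambda/2$ and $\rho=\rho_1$. All these events have the same stopping time $\sigma$. By \eqref{eq:inv}, except with probability $2(n+1)e^{-a/(144H)}\le\beta$, all visiting probabilities stay at most
\[
\tfrac54\cdot2\pi(v)+\lambda/2\le3\pi(v)
\]
up to and including time $\sigma$. The stopping condition then cannot hold at $\sigma$, so all tapes have been revealed by that time. Fix tapes for which the final bound $3\pi(v)$ holds for every heavy $v$.

\emph{Step 3: fixing the slots.} Now reveal the slots in random order. While every heavy $v$ has visiting probability at most $5\pi(v)$, each slot is read with probability at most
\[
5\pi(v)\cdot2W_v/s_v\le10\lambda/b=:\rho_2.
\]
The argument of Step 2 shows that the stopping condition for $\rho_2$ never holds, except with probability $2(n+1)e^{-b/(480H)}\le\beta$.

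A \emph{flag} is a heavy node of $V$, or a pair consisting of a tape and a light node. There are at most $D=3N^4$ flags. The walk \emph{hits} a set $\Phi$ of flags if it visits a heavy node in $\Phi$, or if it visits a node $x$ while following a tape $\tau$ with $(\tau,x)\in\Phi$. Let $F(\Phi)$ be the probability of this event given the tapes. Let $F'(\Phi)$ be its probability given both the tapes and the slots. Put
\[
\kappa=\frac{60H\ln(4D/\beta)}{\eta b}=O\Big(\frac{\ell^2}{\eta b}\Big).
\]

Apply Lemma~\ref{lem:share} to each nonempty $\Phi$, with $y=\kappa\lambda|\Phi|$ and $\rho=\rho_2$. The failure probabilities sum to at most $\sum_{i\ge1}2D^i(\beta/4D)^i\le\beta$. So, except with probability $3\beta$ over the tapes and slots,
\begin{equation}\label{eq:flags}
|F'(\Phi)-F(\Phi)|\le\eta F(\Phi)+\kappa\lambda|\Phi|\qquad\text{for all }\Phi.
\end{equation}

Call the slots \emph{good} if, given them, \eqref{eq:flags} fails with probability at most $\sqrt\beta$ over the tapes. By Markov's inequality, the slots are good except with probability $3\sqrt\beta\le\delta/(2\Lambda)$.

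\emph{Step 4: from seed sets to flags.} Fix good slots and any nonempty $T\subseteq V$. Let $\Phi_T$ consist of the heavy nodes of $T$, and of the pairs $(\tau,x)$ such that $x\in T$ is light and appears on $\tau$. Light nodes are visited only along tapes. So the walk visits $T$ exactly when it hits $\Phi_T$, and averaging over the tapes gives
\[
\E F(\Phi_T)=p(T),\qquad\E F'(\Phi_T)=p'(T).
\]
By \eqref{eq:flags},
\begin{equation}\label{eq:avg}
|p'(T)-p(T)|\le\eta\,p(T)+\kappa\lambda\,\E|\Phi_T|+\sqrt\beta.
\end{equation}

It remains to count flags. A heavy node $x\in T$ contributes one flag, and $1\le8p(x)/\lambda$ by \eqref{eq:inv}. For a light node $x$ and a heavy node $v$, let $\Gamma^\circ(v,x)$ be the weight of the simple paths from $v$ to $x$ whose nodes after $v$ are all light. Since $1-d_v\ge1/2$, a tape of $v$ contains $x$ with probability at most $2\Gamma^\circ(v,x)$. The expected number of tapes containing $x$ is therefore at most
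\[
\sum_{v\text{ heavy}}\frac{a\pi(v)}\lambda\,2\Gamma^\circ(v,x)
\le\frac{16a}\lambda\sum_{v\text{ heavy}}p(v)\Gamma^\circ(v,x)
\le\frac{16aL}\lambda\,p(x).
\]
The last step is Lemma~\ref{lem:splice}. It applies because the splicing point is the last heavy node of the concatenation, so the concatenation determines the pair.

We conclude that $\kappa\lambda\,\E|\Phi_T|\le16aL\kappa\sum_{x\in T}p(x)$. Here
\[
16aL\kappa=O\Big(\frac{\ell^5}{\eta b}\Big)\le\frac{\eta^3}{16L},
\]
because $b\ge C'\ell^6/\eta^4$. Also $\sqrt\beta\le N^{-3}\le\eta\,p(T)$. Substituting in \eqref{eq:avg} proves \eqref{eq:overlap}.\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

\emph{(a)} Let $q=n/2$. Take a path $h_q\to\dots\to h_1$ and edges from $h_1$ to a set $X$ of $q$ leaves, all of weight $1$. Then $\I(\{x\})=1$ for $x\in X$, $\I(X)=q$, and $\I(\{h_i\})=\I(X\cup\{h_i\})=q+i$.

Let $g$ be the approximating coverage function. The sets that both meet $X$ and contain $h_i$ have total weight
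\[
g(X)+g(\{h_i\})-g(X\cup\{h_i\})\ge0.9q-0.2(q+i)\ge q/2.
\]
Each of them contains some $x\in X$, so it has weight at most $g(\{x\})\le1.1$. Every $h_i$ thus lies in at least $q/2.2$ sets. The total size is at least $q^2/2.2\ge n^2/9$.

For (b) and (c) we use the Gilbert--Varshamov bound: there are $2^{\Omega(M)}$ binary strings of length $M$ with pairwise Hamming distance at least $M/4$. We encode these strings as networks, no two of which can share a representation.

\emph{(b)} Let $d=\lfloor(200\epsilon)^{-2}\rfloor$ and $t=\lfloor n/(2d)\rfloor$. Form $t$ disjoint blocks, each with $d$ sources and $d$ targets, and leave any other nodes isolated. Let $X$ be the set of all sources and $Y$ the set of all targets. Within a block, put $w(x,y)=A_{xy}/d$, where the $M=td^2$ entries $A_{xy}$ are the bits of the string. For $X'\subseteq X$ and $Y'\subseteq Y$,
\[
\I(X'\cup(Y\setminus Y'))=|X'|+|Y\setminus Y'|+\frac1d\sum_{x\in X',\,y\in Y'}A_{xy}.
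\]

Let $\Delta$ be the difference of two encoded matrices, with $k_y\le d$ nonzero entries in column $y$. For a uniformly random $X'$, symmetry and Khintchine's inequality give
\[
\E\Big|\sum_{x\in X'}\Delta_{xy}\Big|\ge\frac{\sqrt{k_y}}4\ge\frac{k_y}{4\sqrt d}.
\]
For some $X'$, these absolute values therefore sum to at least $td^{3/2}/16$. Let $Y'$ be the set of columns whose sums have the sign that contributes more. The two influences then differ by at least $t\sqrt d/32$.

Both influences are at most $2td$, so a common estimate would force a difference of at most $4\epsilon td$. This is less than $t\sqrt d/32$. Hence $\Omega(td^2)=\Omega(n/\epsilon^2)$ bits are needed.

\emph{(c)} We use the following result of Fischer et al.~\cite{RS}; see also \cite{GKK}. There is a constant $c_0>0$ such that, for infinitely many $q$, some bipartite graph with sides $X,Y$ of size $q$ is an edge-disjoint union of $q^{\Omega(1/\log\log q)}$ induced matchings, each with at least $c_0q$ edges.

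Let a string select a subset of these edges. Direct the selected edges from $X$ to $Y$ and give them probability $1$. Two strings differ on at least a quarter of some matching. After possibly exchanging the two strings, at least $c_0q/8$ edges of that matching are present in the first network and absent from the second.

Let $Q\subseteq X$ be the tails of these edges, and let $Y_0\subseteq Y$ be the heads of the entire matching. Since the matching is induced, the influence of $Q\cup(Y\setminus Y_0)$ differs between the two networks by exactly $|Q|\ge c_0q/8$. Both influences are at most $2q$. So for $\epsilon_0<c_0/32$ the networks have no common representation. With $n=2q$, this gives $n^{1+\Omega(1/\log\log n)}$ bits.\qed

\end{document}
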